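# How Many Jointly Gaussian Coordinates Determine the Fidelity of Binary Quantization?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian embedding, the ranking fidelity of binary quantization (BQ) can be computed from the mean and covariance. Xiao (2026) applies this computation to contrastive embeddings under a weaker prior: the norm concentrates, and any fixed number $k$ of the $D$ coordinates are approximately jointly Gaussian. How large must $k$ be for the computation to be valid?

We answer this as $D\to\infty$ for embeddings that are nearly centered, have comparable coordinate variances and bounded fifth moments, and have no dominant eigenvalue. In the bounded-Lipschitz metric of the original prior, **$k$ of order $D^{3/4}$ is necessary and sufficient**. In total variation, **the threshold is $D^{1/2}$**. The approximation error may vanish arbitrarily slowly, and the result covers both the sign code and the two-bit code with its per-vector threshold.

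Below either threshold, we construct embeddings with exactly standard normal coordinates, and Gaussian mixed moments up to any fixed degree, whose one-bit fidelity tends to $0$ instead of the predicted $0.619$. Below $D^{1/2}$, every limiting fidelity in $[-1,1]$ occurs with identity covariance, along a sequence of dimensions. When every coordinate has mean one, even bounded-Lipschitz closeness of the entire vector is insufficient.

## 1 Introduction

The evidence that contrastive embeddings are Gaussian concerns a few coordinates at a time. A Hamming score adds up all of them. Xiao (2026) passes from the first to the second by assuming Gaussian low-dimensional marginals and a thin shell, and then predicting BQ fidelity from the covariance. The predictions agree well with experiments. Does the assumption explain that agreement, and if not, what would?

A simple perturbation shows what is at stake. For isotropic data, the sign score of a random pair fluctuates on the scale $\sqrt D$. Give each vector a hidden preference of size $\lambda$ for one sign. The score moves by $\lambda^2D$, so a preference slightly above $D^{-1/4}$ takes over the ranking. Seeing it in total variation requires $\lambda^{-2}\approx D^{1/2}$ coordinates. The preference can also be created by moving only coordinates within $\lambda$ of zero. This displaces $k$ coordinates by squared distance $k\lambda^3$, so the bounded-Lipschitz metric misses it until $k\approx D^{3/4}$.

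Our main theorem says that, for the regular embeddings defined in §3, no form of dependence hides better than this. That is not apparent from sampling. Estimating a score from $k$ coordinates has error of order $D/\sqrt k$, which exceeds $\sqrt D$ for every $k=o(D)$.

We prove the following:

- Below the two thresholds, fidelity can collapse to zero while coordinate laws, norms and moments of bounded degree remain exactly Gaussian (§4, Theorem 1).
- For $k=o(\sqrt D)$, the prior and the exact covariance $\Sigma=I$ allow every limiting fidelity in $[-1,1]$ (§4, Theorem 2).
- At the thresholds, the Gaussian fidelity formula holds for every regular embedding, with correlated coordinates allowed (§5, Theorem 3).
- The Hamming distance between two independent draws from an almost $k$-wise uniform distribution is guaranteed to satisfy the usual central limit theorem exactly when $k\gtrsim\sqrt D$ (§5, Corollary 5).

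## 2 Related Work

**The Gaussian prior for BQ.** Betser et al. (2026) derive Gaussian fixed-dimensional projections from InfoNCE under alignment and concentration assumptions. Xiao (2026) takes this conclusion as a prior and combines Stein's lemma with Kruskal's formula to approximate fidelity. The closest negative result is Theorem 10 of Xiao and Cao (2026). Their rare-spike distribution has nearly Gaussian fixed-dimensional marginals, a thin shell and isotropic covariance, but its idealized comparison error has a large fourth cumulant. That result concerns tails. Our examples change the ranking of typical pairs, allow $k$ to grow polynomially, and have a matching converse.

**Limited independence.** Exact bounded independence fools quadratic threshold functions (Diakonikolas et al., 2010). Passing from approximate to exact $j$-wise independence costs a factor $D^{O(j)}$ in the error (Alon et al., 2003; O'Donnell and Zhao, 2018), so that route needs polynomially small errors. We assume only an error of $o(1)$. Work on Gap-Hamming proves anti-concentration of inner products for sources with entropy linear in $D$ (Chakrabarti and Regev, 2012; Rao and Yehudayoff, 2022). We make no such assumption.

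**Borrowed techniques.** Mixtures of product measures and moment-matching perturbations are standard in lower bounds; see, for example, Diakonikolas et al. (2017). Using duality to find a large part of a distribution with good moments is an idea from robust statistics (Steinhardt et al., 2018). We combine it with coordinate subsampling.

## 3 Preliminaries

### 3.1 Binary Quantization

Let $g\in\mathbb R^D$ be the encoder output. Primes denote independent copies, $|\cdot|$ is the Euclidean norm, and scalar functions act coordinatewise. Put
$$\psi_\alpha(t)=\operatorname{sign}(t)\big(1+\mathbf 1[|t|>\alpha]\big),\qquad \alpha(x)=\frac1D\sum_i|x_i|.$$
The one-bit and two-bit scores are
$$S_1=\langle\operatorname{sign}g,\operatorname{sign}g'\rangle,\qquad S_2=\langle\psi_{\alpha(g)}(g),\psi_{\alpha(g')}(g')\rangle .$$
The **fidelity** $F_b(g)$ is the Spearman correlation of $S_b$ with $\cos(g,g')$, using mid-ranks for ties.

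We repeatedly use a standard continuity property. If increasing affine images of two variables converge jointly in law, and the limit has continuous marginals, then their Spearman correlation converges to that of the limit.

### 3.2 The Gaussian Prior at Scale $k$

Let $Z\sim\mathcal N(\mu,\Sigma)$, with variances $\sigma_i^2$ and correlations $\rho_{ij}$, and put $s=\|\Sigma\|_F$. All objects depend on $D$. The metric $d$ is either total variation (TV) or the bounded-Lipschitz metric (BL), whose test functions are bounded by one and 1-Lipschitz in Euclidean distance.

**Assumption H1$(k,d)$.**

(a) $\max_{|I|\le k}d(\mathcal L(g_I),\mathcal L(Z_I))\to0$.

(b) For some deterministic $R_D$, both $|g|/R_D$ and $|Z|/R_D$ tend to one in $L^1$.

Xiao's assumption is the case of BL and fixed $k$. We call the embedding **regular** if, for a constant $C_0$,
$$C_0^{-1}\le\sigma_i\le C_0,\quad |\mu_i|\le C_0,\quad \mathbb E|g_i|^5\le C_0,\quad |\mu|^2\le C_0s,\quad \|\Sigma\|_{\rm op}=o(s).$$
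Then $s\gtrsim\sqrt D$, and $s^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$ gives $s=o(D)$. The conditions on $\mu$ follow from Xiao's centering condition $\max_i|\mu_i/\sigma_i|=O(D^{-1/4})$. The last condition is stronger than large effective rank. Without it, $\langle Z,Z'\rangle$ itself need not be asymptotically normal. Singular $\Sigma$ is allowed.

**Roadmap.** Section 4 gives the examples, §5 the converse, and §6 the consequences for design. The three theorems are proved in Appendices A–C.

## 4 Why Small Marginals Fail: A Hidden Sign Preference

**Theorem 1 (Collapse of fidelity).** *Fix an integer $m\ge4$, and let $Z\sim\mathcal N(\nu\mathbf 1,I)$. Suppose that one of the following holds:*

*(a) $\nu=0$, with $k=o(D^{1/2})$ in TV or $k=o(D^{3/4})$ in BL;*

*(b) $\nu=1$, with $k=o(D)$ in TV or $k=D$ in BL.*

*Then there is $g$ satisfying H1$(k,d)$ with $F_1(g)\to0$ and $F_2(g)\to0$. Each $g_i$ has exactly the law of $Z_i$, the vector $(|g_i|)_i$ has exactly the law of $(|Z_i|)_i$, and all mixed moments of degree at most $m$ agree. In both cases, $F_1(Z)$ has a positive limit.*

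*Proof sketch.* Conditionally on a hidden variable, draw independent coordinates from a Gaussian density with a small odd perturbation. The perturbation is orthogonal to low-degree polynomials but not to the sign function. The score then reads the hidden variable, while the cosine ignores it. Appendix A gives the details.

In case (a) the example is regular, and the Gaussian limits are $0.619$ for one bit and $0.823$ for two bits. The prediction can also be too low, or have the wrong sign.

**Theorem 2 (Every fidelity occurs).** *Let $k=o(\sqrt D)$ and $F_*\in[-1,1]$. Along a sequence of dimensions, there is a regular $g$ with mean zero and covariance exactly $I$ that satisfies H1$(k,\mathrm{TV})$ relative to $\mathcal N(0,I)$ and has $F_1(g),F_2(g)\to F_*$.*

*Proof sketch.* Mix distributions supported near mutually orthogonal subspaces. For most pairs, one coordinate then determines the cosine. Correlate the hidden sign preference with this coordinate (Appendix B).

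Most cosines in this second example are very small. It is a statement about fidelity on random pairs and makes no claim about nearest-neighbor recall.

## 5 Ranking Fidelity at the Threshold

Put $\bar\alpha=\mathbb E\alpha(Z)$, $q_1=\operatorname{sign}$ and $q_2=\psi_{\bar\alpha}$. Let $\mathcal G_b$ be the bivariate normal law with the mean and covariance of
$$s^{-1}\big(\langle q_b(Z),q_b(Z')\rangle,\ \langle Z,Z'\rangle\big),$$
and let $P_b$ be its correlation coefficient.

**Theorem 3 (The Gaussian formula at the threshold).** *Let $g$ be regular and fix $c>0$. Assume H1$(k,\mathrm{TV})$ with $k\ge cD^{1/2}$, or H1$(k,\mathrm{BL})$ with $k\ge cD^{3/4}$. For $b=1,2$, the law of $s^{-1}(S_b,R_D^2\cos(g,g'))$ is at BL distance $o(1)$ from $\mathcal G_b$, and*
$$F_b(g)=\frac6\pi\arcsin\frac{P_b}2+o(1)=F_b(Z)+o(1).\tag{1}$$

For $\mu=0$, Stein's identity and the arcsine law give
$$P_1=\frac{\sum_{i,j}\rho_{ij}^2\sigma_j^2}{s\,\big(\sum_{i,j}\arcsin^2\rho_{ij}\big)^{1/2}},$$
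which is $2/\pi$ when $\Sigma=I$.

*Proof sketch.* The moments of a score are squared norms of moment tensors of a single vector. If these tensors are wrong even after rare events are discarded, duality gives one polynomial that detects the error. Its coefficients are small enough that it can be estimated, with bounded noise, from about $\sqrt D$ random coordinates. This contradicts the prior. In BL, we must also count the coordinates that a small displacement can push across a quantization boundary, and this gives $D^{3/4}$. Appendix C contains the proof.

**Corollary 4 (Sharp thresholds).** *H1$(k,\mathrm{BL})$ implies (1) for all regular embeddings if and only if $\liminf k/D^{3/4}>0$. For H1$(k,\mathrm{TV})$, the condition is $\liminf k/D^{1/2}>0$.*

*Proof.* Use Theorem 3, and apply Theorem 1(a) along a subsequence when the lower limit is zero. ∎

**Corollary 5 (Almost $k$-wise uniform bits).** *Suppose all $k$-coordinate marginals of $X\in\{\pm1\}^D$ are within $o(1)$ of uniform in TV. If $k\ge c\sqrt D$, then $\langle X,X'\rangle/\sqrt D\Rightarrow\mathcal N(0,1)$. For every $k=o(\sqrt D)$, this implication fails.*

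*Proof.* Apply Theorem 3 to $g_i=X_i|N_i|$, where $N$ is an independent standard Gaussian vector. For the failure, take the signs of the TV example in Theorem 1(a). By (3) below, their normalized score is not tight. ∎

## 6 Design Implications: What a Diagnostic Can Certify

| Does H1$(k,d)$ determine the limiting fidelity? | TV | BL |
|---|---|---|
| Regular embeddings | Exactly when $k\gtrsim D^{1/2}$ | Exactly when $k\gtrsim D^{3/4}$ |
| Mean $\mathbf 1$, covariance $I$ | Not when $k=o(D)$ | Not for any $k$ |

Population QQ plots, norm statistics, sign entropy and covariance statistics are identical for $g$ and $Z$ in Theorem 1. No scaling law in these quantities can therefore hold throughout the class allowed by the fixed-$k$ prior.

The stronger prior does hold for the idealized InfoNCE optimum. The uniform law on the sphere of radius $\sqrt D$ satisfies H1$(k,\mathrm{TV})$ for all $k=o(D)$ (Diaconis and Freedman, 1987).

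Xiao observes empirically that rotation has little effect when sign entropy is high. This does not follow from the fixed-$k$ prior either.

**Corollary 6 (Rotation can be essential at full sign entropy).** *The examples of Theorem 1(a) have equal variances and balanced signs, and $F_1(g)\to0$. For a Haar matrix $Q$, however, $F_1(Qg)\to\frac6\pi\arcsin\frac1\pi$ in probability.*

*Proof.* Take four copies of $g$ and four of $Z$. Conditionally on the hidden variables, the central limit theorem shows that in each case the six cosines, multiplied by $\sqrt D$, tend to independent standard normals. Couple the two Gram matrices of normalized vectors within $o_P(D^{-1/2})$, realize them by their square roots, and apply a common Haar rotation.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Corresponding sign vectors thus differ in $o_P(\sqrt D)$ places. Two pairs sharing $Q$ therefore have asymptotically independent scores and cosines, with the Gaussian limit. It follows that the conditional expectation given $Q$ of each bounded Lipschitz test function converges in $L^2$ to its Gaussian value. ∎

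## 7 Conclusion

For regular embeddings, approximately Gaussian marginals determine BQ fidelity once they cover order $D^{3/4}$ coordinates in BL, or order $D^{1/2}$ in TV. At any smaller scale, one hidden variable can make the score asymptotically independent of the cosine.

**Limitations.** The results are asymptotic and give no rate of convergence. The examples are constructed, and we do not claim that trained encoders produce them. They do not contradict Xiao's measurements. Theorem 3 excludes dominant eigenvalues and large means, both of which occur in practice. For large means we prove only the negative result in Theorem 1(b).

## References

- N. Alon, O. Goldreich, Y. Mansour (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88.
- V. Bentkus (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.
- R. Betser, E. Gofer, M. Y. Levi, G. Gilboa (2026). InfoNCE induces Gaussian distribution. arXiv:2602.24012.
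- A. Calderbank, P. Cameron, W. Kantor, J. Seidel (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75.
- A. Chakrabarti, O. Regev (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41.
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- P. Diaconis, D. Freedman (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré* 23.
- I. Diakonikolas, D. Kane, J. Nelson (2010). Bounded independence fools degree-2 threshold functions. *FOCS*.
- I. Diakonikolas, D. Kane, A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- R. Dudley (2002). *Real Analysis and Probability*. Cambridge.
- H. Gebelein (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *ZAMM* 21.
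- W. Kruskal (1958). Ordinal measures of association. *JASA* 53.
- R. O'Donnell, Y. Zhao (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- A. Rao, A. Yehudayoff (2022). Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374.
- J. Steinhardt, M. Charikar, G. Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- W. Xiao (2026). Covariance structure and coordinate heterogeneity govern binary quantization of contrastive embeddings. arXiv:2605.17524.
- W. Xiao, X. Cao (2026). When does low-bit quantization preserve the decisions of vector search? arXiv:2609.09854.
- R. Zamir, M. Feder (1993). A generalization of the entropy power inequality with applications. *IEEE Trans. Inform. Theory* 39.

## Appendix A. Proof of Theorem 1 (Collapse of Fidelity)

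**Step 1: Construction.** Let $\varphi$ be the standard normal density. In $L^2[-\frac12,\frac12]$, subtract from the sign function its projection onto polynomials of degree at most $m$. Extend by zero and rescale. This gives an odd function $\chi$ with
$$|\chi|\le\tfrac12\varphi(3/2),\qquad \int t^j\chi(t)\,dt=0\quad(0\le j\le m),\qquad c_\chi:=\int\operatorname{sign}(t)\chi(t)\,dt>0.$$
Let $0<\beta,\gamma\le1$. Draw $z$ uniformly from $[-1,1]$ and, given $z$, draw the coordinates independently from
$$p_z(t)=\varphi(t-\nu)+z\beta\chi(t/\gamma).\tag{2}$$
This density is within a factor of two of $\varphi(t-\nu)$. Each coordinate is exactly Gaussian because $\mathbb Ez=0$. Mixed moments agree even conditionally on $z$. Since $\chi$ is odd, the magnitudes have their Gaussian joint law, which also gives H1(b).

**Step 2: Marginals.** The chi-square divergence of $p_z$ from $p_0$ is $O(\beta^2\gamma)$. Additivity of relative entropy and Pinsker's inequality bound the TV distance on $k$ coordinates by $C\sqrt{k\beta^2\gamma}$.

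Under a maximal coupling of $p_z$ and $p_0$, the values differ with probability $O(\beta\gamma)$, and then both lie in $[-\gamma/2,\gamma/2]$. The BL distance on $k$ coordinates is therefore at most $C\sqrt{k\beta\gamma^3}$. Both bounds survive averaging over $z$.

Take $(\beta,\gamma)=(\lambda,1)$ in TV and $(1,\lambda)$ in BL. The hypotheses let us choose $\lambda\to0$ with $k\lambda^2\to0$ or $k\lambda^3\to0$, respectively, and with
$$\lambda D^{1/4}\to\infty\ \text{ if }\nu=0,\qquad \lambda D^{1/2}\to\infty\ \text{ if }\nu=1.$$

**Step 3: Scores.** The magnitudes are i.i.d. with bounded density. Hence $\alpha(g)-\bar\alpha=O_P(D^{-1/2})$, and replacing $\alpha(g)$ by $\bar\alpha$ changes $O_P(\sqrt D)$ symbols. Since $\bar\alpha>\frac12$, both quantizers equal the sign function on the support of the perturbation. Writing $\bar q_b=\mathbb Eq_b(Z_1)$, conditional independence gives
$$S_b=D(\bar q_b+c_\chi\lambda z)(\bar q_b+c_\chi\lambda z')+O_P(\sqrt D).\tag{3}$$
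If $\nu=0$, then $\bar q_b=0$ and a positive multiple of $S_b$ equals $zz'+o_P(1)$. If $\nu=1$, then $\bar q_b>0$ and an increasing affine image of $S_b$ equals $z+z'+o_P(1)$.

**Step 4: Cosines.** Given $z,z'$, the triples $(g_ig_i',g_i^2,g_i'^2)$ are i.i.d. They have the Gaussian mean and covariance, because $m\ge4$, and they have bounded third moments. By Lyapunov's theorem and the delta method,
$$\sqrt D\Big(\cos(g,g')-\frac{\nu^2}{1+\nu^2}\Big)$$
has a nondegenerate normal conditional limit that does not depend on $z,z'$. The limiting score and cosine are thus independent and continuous, so $F_b(g)\to0$.

For $Z$, the one-bit score and the cosine are jointly asymptotically normal. Their correlation is $2/\pi$ when $\nu=0$. When $\nu=1$, the linear term of the cosine is proportional to $\sum_i[Z_iZ_i'-(Z_i^2+Z_i'^2)/4]$. Its covariance with the score, per coordinate, is
$$(\mathbb E|Z_1|)^2-\tfrac12\,\mathbb E[\operatorname{sign}Z_1]\;\mathbb E[Z_1^2\operatorname{sign}Z_1]\ \ge\ (\mathbb E|Z_1|)^2-1>0.\qquad∎$$

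## Appendix B. Proof of Theorem 2 (Every Fidelity Occurs)

**Step 1: Construction.** Fix a power of two $K$, let $n\to\infty$ through powers of four, and put $D=Kn$. There are $n/2+1$ mutually unbiased bases of $\mathbb R^n$ (Calderbank et al., 1997). So we can choose orthogonal matrices $O_1=I,O_2,\dots,O_K$ such that $O_\ell O_{\ell'}^\top$ has entries $\pm n^{-1/2}$ for $\ell\ne\ell'$. Let $H$ be a $K\times K$ Hadamard matrix whose first column is $\mathbf 1$.

Let $\zeta,\tilde\zeta$ be jointly standard normal with correlation $\theta\in[0,1]$, and let $z$ be $\tilde\zeta/K$ clipped to $[-1,1]$. Set $a_1=\zeta$. Draw $a_2,\dots,a_n$ conditionally independently from (2), with $\nu=0$, $\gamma=1$, $n\beta^4\to\infty$ and $k\beta^2\to0$. For an independent uniform $U\in[K]$, put
$$Y=(H_{U1}O_1a,\dots,H_{UK}O_Ka).$$
Then $Y$ has mean zero and covariance $I$, and $|Y|^2/D\to1$ in $L^1$. Its coordinates have bounded fifth moments by Rosenthal's inequality. Moreover, $\langle Y,Y'\rangle=0$ whenever $U\ne U'$.

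To obtain $g$, multiply $Y_1=\zeta$ by $\sqrt{1+\delta}$, where $\delta=\pm1/n$. Then, with probability $2/n$, replace the whole vector by a draw from $\mathcal N(0,\operatorname{diag}(v,1,\dots,1))$. Some $v\in[\frac12,\frac32]$ restores covariance exactly $I$. Except with probability $1/K+o(1)$,
$$\langle g,g'\rangle=\delta\zeta\zeta'.\tag{4}$$

**Step 2: Marginals.** Condition on $(\zeta,\tilde\zeta,U)$. For $|I|\le k$ with $1\notin I$, write $Y_I=\zeta u+A(a_2,\dots,a_n)^\top$. Here $|u|^2\le k/n$ and $\|AA^\top-I\|_F\le2k/\sqrt n\to0$.

For i.i.d. inputs and a matrix $A$ of full row rank $j$, the inequality of Zamir and Feder (1993) says that the output has differential entropy at least $j$ times that of one input, plus $\frac12\log\det AA^\top$. Our inputs have mean zero and variance one. The relative entropy of $Y_I$ from $\mathcal N(\zeta u,AA^\top)$ is therefore at most $k\,\mathrm{KL}(p_z\|\varphi)=O(k\beta^2)$.

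So the conditional TV distance from the standard Gaussian is $O(\beta\sqrt k+(1+|\zeta|)k/\sqrt n)$, whose mean tends to zero. Since we conditioned on $\zeta$, the first coordinate may be added to $I$. The two modifications that produce $g$ add $o(1)$ to the distance.

**Step 3: Scores.** Keep this conditioning for both copies, and let constants depend on $K,\zeta,\zeta'$. Fix a block $\ell\ge2$. Any two of its coordinates are sums of independent terms of size $n^{-1/2}$, with mean $O(n^{-1/2})$ and covariance $I+O(1/n)$. By the multivariate Berry–Esseen theorem (Bentkus, 2005), their rectangle probabilities are within $O(n^{-1/2})$ of the standard Gaussian ones. Thus $\mathbb E[q_b(Y_i)q_b(Y_j)]=O(n^{-1/2})$ for $i\ne j$ in the block. The block's fixed-threshold score consequently has second moment $O(n)$.

The $L^1$ Berry–Esseen bound gives $\mathbb E\alpha(Y)=\bar\alpha+O(n^{-1/2})$. The function $\alpha(Y)$ is $n^{-1/2}$-Lipschitz in $a$, and $p_z$ satisfies a Poincaré inequality because it is within a factor of two of $\varphi$. Hence $\alpha(g)-\bar\alpha=O_P(n^{-1/2})$. By Berry–Esseen again, using the fixed threshold changes only $O_P(\sqrt n)$ symbols.

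The first block behaves as in (3). Altogether,
$$S_b=nc_\chi^2\beta^2\big(zz'+o_P(1)\big).\tag{5}$$

**Step 4: Conclusion.** Let $K\to\infty$, choosing $n$ sufficiently large for each $K$. By (4) and (5), positive multiples of the score and the cosine converge jointly to $(\tilde\zeta\tilde\zeta',\pm\zeta\zeta')$. The Spearman correlation of this pair is continuous in $\theta$. It equals $0$ at $\theta=0$ and $\pm1$ at $\theta=1$. ∎

## Appendix C. Proof of Theorem 3 (The Gaussian Formula)

Tensor norms are Euclidean. A *weight* is a measurable function $w:\mathbb R^D\to[0,1]$. It is an *$\eta$-weight* if $\mathbb Ew(g)\ge1-\eta$. The $\eta$-weights form a convex set.

### C.1 Sampling and Coupling

For fixed $J$, let $\xi^1,\dots,\xi^J\in\{0,1\}^D$ be masks with independent Bernoulli($p$) entries. Take $p=c_JD^{-1/2}$ in TV and $p=c_JD^{-1/4}$ in BL, where $c_J>0$ is small enough that $JpD\le k/2$. The union $I$ of their supports has size at most $k$ with probability $1-o(1)$. Note that
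$$ps\gtrsim1\ \text{ in both cases},\qquad p\sqrt s\gtrsim1\ \text{ in BL}.$$

Given the masks, couple $g_I$ and $Z_I$, and extend to a coupling of $g$ and $Z$. In TV, use a maximal coupling. In BL, use Strassen's theorem and the dimension-free bound of the Prokhorov distance by $C\sqrt{d_{\rm BL}}$ (Dudley, 2002, Chapter 11). With probability $1-o(1)$,
$$g_I=Z_I\ \text{ in TV},\qquad |g_I-Z_I|\le\varepsilon\ \text{ in BL},\tag{6}$$
where $0<\varepsilon\to0$. Each of $g$ and $Z$, taken separately, is independent of the masks.

For a vector $v(x)$ of coordinatewise features, let $\hat v_\ell(x)$ be obtained by multiplying the features of coordinate $i$ by $\xi_i^\ell/p$. We write $\mathbb E_\xi$ for averaging over masks with $x$ fixed, so $\mathbb E_\xi\hat v_\ell=v$.

### C.2 Smooth Features

Call $f(x)=(f_i(x_i))_i$ *smooth* if the $f_i$ are $C^2$ with $f_i,f_i',f_i''$ uniformly bounded, and $|\mathbb Ef(Z)|^2=O(s)$. For two smooth maps, put
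$$v=(f,\tilde f)/\sqrt s,\qquad W(x,y)=v(x)^\top Av(y),\qquad A=\operatorname{diag}(t_1I,t_2I),$$
with $t_1,t_2$ fixed. Thus $W$ is an arbitrary linear combination of the two normalized scores.

**Lemma 7 (Gaussian input).** *For each $j$, $N_j:=\|\mathbb Ev(Z)^{\otimes j}\|=O(1)$. Along any subsequence on which its mean and variance converge, $W(Z,Z')$ converges in law and in all moments to a possibly degenerate normal.*

*Proof.* Let $B=(\nabla v)\Sigma(\nabla v)^\top$, where $\nabla v$ is the Jacobian. Then $\|B\|_F\le C$. For even $j$, the Gaussian $L^j$ Poincaré inequality (Pisier, 1986) gives
$$\mathbb E\langle a,v(Z)-\mathbb Ev(Z)\rangle^j\le C_j\,\mathbb E(a^\top B(Z)a)^{j/2}.$$
Set $a=v(Z')$ and average. For fixed $B$,
$$\mathbb E(a^\top Ba)^{j/2}=\langle B^{\otimes j/2},\mathbb Ea^{\otimes j}\rangle\le C_jN_j.$$
Similarly, $\mathbb E\langle a,\mathbb Ev(Z)\rangle^j\le C_jN_j$. Therefore $N_j^2=\mathbb E\langle v(Z),v(Z')\rangle^j\le C_jN_j$. For odd $j$, use $N_j^2\le N_{2j}$. All moments of $W$ are bounded because
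$$\mathbb EW^j=\langle\mathbb Ev^{\otimes j},A^{\otimes j}\,\mathbb Ev^{\otimes j}\rangle.\tag{7}$$

View $W$ as a function of a standard Gaussian vector. Theorem 2.2 of Chatterjee (2009) bounds its TV distance from the matching normal by
$$2\sqrt5\,(\mathbb E|\nabla W|^4)^{1/4}(\mathbb E\|\nabla^2W\|_{\rm op}^4)^{1/4}/\operatorname{Var}W.$$
The calculation above gives $\mathbb E|\nabla W|^4\le CN_4$. In the variables $(Z,Z')$, the Hessian consists of $2\times2$ blocks with entries $O(1/s)$. In standardized variables, its norm is therefore $O(\|\Sigma\|_{\rm op}/s)=o(1)$. This proves the claim if the limiting variance is positive, and the other case is immediate. ∎

**Lemma 8 (Transfer of moments).** *There are weights $w=w_D$ with $\mathbb Ew(g)\to1$ such that, for every fixed $j$,*
$$\|\mathbb E[w(g)v(g)^{\otimes j}]-\mathbb Ev(Z)^{\otimes j}\|\to0.$$
*Consequently, $W(g,g')$ has the same subsequential limit laws as $W(Z,Z')$.*

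*Proof.* Fix $J$.

**Step 1: An unbiased estimator.** Let $u$ be a $j$-linear map, $0\le j\le J$, with tensor norm at most one. It may take values in a Euclidean space of any dimension. Define
$$h_u=u[v,\dots,v],\qquad \hat h_u=u[\hat v_1,\dots,\hat v_j].$$
For $B\subseteq[j]$, let $u_B$ be the same tensor with the slots in $B$ regarded as output indices. It has the same norm and has $j-|B|$ inputs.

For fixed $x$, the vectors $\hat v_\ell-v$ are independent and centered, with covariance at most $CI/(ps)\preceq C'I$. Expanding multilinearly gives orthogonal terms, so
$$\mathbb E_\xi\hat h_u=h_u,\qquad \mathbb E_\xi|\hat h_u-h_u|^2\le C\sum_{\emptyset\ne B\subseteq[j]}|h_{u_B}|^2.\tag{8}$$
Summing over output coordinates gives $\mathbb E|h_u(Z)|^2\le N_{2j}$. Thus (8) yields $\mathbb E|\hat h_u(Z)|^2\le C$, uniformly in $u$.

**Step 2: Comparison.** Uniformly in $u$,
$$\hat h_u(g)-\hat h_u(Z)\to0\quad\text{in probability}.\tag{9}$$
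In TV, this follows directly from (6). In BL, (6) gives $|\hat v_\ell(g)-\hat v_\ell(Z)|\le C\varepsilon/(p\sqrt s)\le C'\varepsilon$. The difference in (9) then has norm at most $\sum_{B\ne\emptyset}(C'\varepsilon)^{|B|}|\hat h_{u_B}(Z)|$, where $\hat h_{u_B}$ uses the masks outside $B$. Step 1 bounds each factor $\hat h_{u_B}(Z)$ in $L^2$.

**Step 3: Tightness.** We claim that $h_u(g)=O_P(1)$, uniformly in $u$. This is clear for $j=0$. For $j>0$, (9) gives $\hat h_u(g)=O_P(1)$. By induction on $j$, the right side of (8) at $x=g$ is $O_P(1)$. Chebyshev's inequality conditional on $g$ proves the claim. It follows that $(\mathbb E_\xi|\hat h_u|^2)(g)=O_P(1)$ as well.

**Step 4: Duality.** Let $\Phi=(v,v^{\otimes2},\dots,v^{\otimes J})$. For a unit vector $u$, put $h=\langle u,\Phi\rangle$, and let $\hat h$ be the sum of the corresponding estimators. Fix $\eta\in(0,1)$. By Step 3, there is $M\ge1$, independent of $u$, such that
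$$w(x)=\mathbf 1[\mathbb E_\xi\hat h(x)^2\le M]$$
is an $\eta$-weight for large $D$. Let $\tau$ clip to $[-M/\eta,M/\eta]$, so that $|t-\tau(t)|\le\eta t^2/M$. Then
$$\begin{aligned}\mathbb E[w(g)h(g)]&=\mathbb E[w(g)\tau(\hat h(g))]+O(\eta)\\&=\mathbb E[w(g)\tau(\hat h(Z))]+O(\eta)+o(1)\\&=\mathbb Eh(Z)+O(\sqrt\eta)+o(1).\end{aligned}$$
The second line uses (9). The third uses Cauchy–Schwarz and $\mathbb E\hat h(Z)^2\le C$. The constants are independent of $\eta$, and all errors are uniform in $u$.

For large $D$, no unit vector therefore separates $\mathbb E\Phi(Z)$ by more than $C\sqrt\eta$ from the convex set $\{\mathbb E[w(g)\Phi(g)]:w\text{ an }\eta\text{-weight}\}$. Its distance from this set is thus at most $C\sqrt\eta$. A diagonal argument in $J$ and $\eta$ gives the weights.

By the weighted version of (7), $\mathbb E[w(g)w(g')W(g,g')^j]=\mathbb EW(Z,Z')^j+o(1)$. Normal laws are determined by their moments, and reweighting changes the law of $g$ by $o(1)$ in TV. Lemma 7 completes the proof. ∎

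### C.3 Jumps and Tails

Call $r(x)=(r_i(x_i))_i$ *$\delta$-small* if it has the following two properties.

1. For some constant $L$, we have $|r_i(0)|\le L$, and there are sets $E_i$ of at most $L$ points such that
$$|r_i(t)-r_i(t')|\le L|t-t'|+L\,\mathbf 1[|t-t'|\ge\operatorname{dist}(t',E_i)].$$
2. For large $D$, we have $\mathbb Er_i(g_i)^4\le\delta^4$ and $\mathbb Er_i(Z_i)^4\le\delta^4$ for all $i$, and $|\mathbb Er(Z)|^2\le\delta^2s$.

Gebelein's inequality (1941) says that functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value. For a $\delta$-small map it gives
$$\|\mathbb Er(Z)r(Z)^\top\|_F\le C\delta^2s.\tag{10}$$

**Lemma 9 (Small features remain small).** *Fix $\delta>0$ and $\eta\in(0,1)$, and let $r$ be $\delta$-small. For large $D$, some $\eta$-weight satisfies*
$$\|\mathbb E[w(g)r(g)r(g)^\top]\|_F\le C\delta^2s/\eta,$$
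*where $C$ is independent of $L,\delta,\eta$.*

*Proof.* Put $v=r/\sqrt s$. For $u\succeq0$ with $\|u\|_F=1$, put $h=v^\top uv$. We will show that, uniformly in $u$ and for each fixed $t>0$,
$$\mathbb P(h(g)>t\delta^2)\le C/t+o(1).\tag{11}$$

This suffices. Let $M_*$ be the element of least norm in the closure of the convex set of matrices $\mathbb E[w(g)v(g)v(g)^\top]$, over $\eta$-weights. If $M_*\ne0$, then $u=M_*/\|M_*\|_F$ is positive semidefinite and has inner product at least $\|M_*\|_F$ with every element of the set. Taking $t=2C/\eta$ and $w=\mathbf 1[h\le t\delta^2]$ gives $\|M_*\|_F\le t\delta^2$.

**Step 1: Reduction to the sample.** Use $J=2$ masks. Set $\hat h=\hat v_1^\top u\hat v_2$, $\Lambda=\operatorname{diag}(v_i^2/p)$ and
$$\Gamma^2=\operatorname{tr}(u\Lambda u\Lambda)=(ps)^{-2}\sum_{i,j}u_{ij}^2r_i^2r_j^2.$$
Under both $g$ and $Z$, $\mathbb E\Gamma\le C\delta^2$. Since $\|u^{1/2}\Lambda u^{1/2}\|_{\rm op}\le\Gamma$,
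$$\operatorname{Var}_\xi\hat h\le2v^\top u\Lambda uv+\Gamma^2\le2h\Gamma+\Gamma^2.\tag{12}$$
If $h>20\Gamma$, Chebyshev's inequality gives $\mathbb P_\xi(\hat h>h/2)\ge\frac12$. Hence
$$\mathbb P(h(g)>t\delta^2)\le C/t+2\,\mathbb P(\hat h(g)>t\delta^2/2).$$
Also, (10) and (12) give $\mathbb E|\hat h(Z)|\le\mathbb E[h(Z)+\Gamma(Z)]\le C\delta^2$.

**Step 2: Strongly correlated pairs.** There are $O(s^2)$ pairs with $|\rho_{ij}|>\frac12$, including the diagonal. By Cauchy–Schwarz, their contribution to $\hat h$ has expected absolute value at most $C\delta^2$ under either law.

Let $\tilde u$ be $u$ with these entries set to zero, and put $\tilde h=\hat v_1^\top\tilde u\hat v_2$. To obtain (11), it remains to prove that $\tilde h(g)-\tilde h(Z)\to0$ in probability, uniformly in $u$. In TV this follows from (6). The remaining steps treat BL, and their constants may depend on $L$ and $\delta$.

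**Step 3: The cost of crossing a jump.** Put
$$\gamma=\varepsilon D^{-1/4},\quad d_i=\operatorname{dist}(Z_i,E_i),\quad \omega_i=\min(1,\max(\gamma,d_i)),\quad \Delta_i=r_i(g_i)-r_i(Z_i).$$
Then $\omega_i|\Delta_i|\le2L|g_i-Z_i|+L\gamma\mathbf 1[d_i\le\gamma]$. The expected number of $i\in I$ with $d_i\le\gamma$ is $O(pD\gamma)$. By (6),
$$\mathcal E:=\sum_{i\in I}\omega_i^2\Delta_i^2=O_P(\varepsilon^2+pD\gamma^3)=O_P(\varepsilon^2).\tag{13}$$
As a function of $Z_i$, the quantity $\omega_i^{-2}-1$ has Lebesgue integral $O(1/\gamma)$. Bounded Gaussian densities and conditional densities therefore give
$$\mathbb E[\omega_i^{-2}(1+Z_i^2)]\le C/\gamma,\qquad \mathbb E[\omega_i^{-2}\omega_j^{-2}]\le C/\gamma^2\quad\text{if }|\rho_{ij}|\le\tfrac12.\tag{14}$$

**Step 4: A conditional second moment.** Let $y=\tilde u\hat v_2(Z)$. We claim that
$$\mathbb E[y_i^2\mid Z_i]\le C(1+Z_i^2)\sum_ju_{ij}^2.\tag{15}$$
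Condition on $Z_i=t$, and consider the coordinates $j$ with $|\rho_{ij}|\le\frac12$. Their variances remain bounded below, and their covariance matrix has Frobenius norm at most $s$. By Gebelein's inequality, the conditional covariance matrix of their features has norm $O(s)$.

Conditioning changes the mean and standard deviation of $Z_j$ by $O(|\rho_{ij}|(1+|t|))$. The Gaussian expectation of $r_j$ is Lipschitz in these two parameters. To see this, differentiate the density and use $|r_j(a)-r_j(a')|\le L(1+|a-a'|)$. Moreover,
$$\sum_j\rho_{ij}^2\le C(\Sigma^2)_{ii}\le C\|\Sigma\|_{\rm op}\,\sigma_i^2\le C's.$$
So the conditional mean vector of these features has squared norm $O(s(1+t^2))$. Their second-moment matrix thus has operator norm $O(s(1+t^2))$ and diagonal entries $O(1+t^2)$. This bounds the unsampled part of $y_i$ as in (15). The mask adds variance at most $C(1+t^2)(ps)^{-1}\sum_ju_{ij}^2$, which proves the claim.

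**Step 5: Comparison.** The difference $\tilde h(g)-\tilde h(Z)$ has two terms linear in $\Delta$ and one quadratic term. The choice $p\asymp D^{-1/4}$ gives $\gamma ps\gtrsim\varepsilon$. By Cauchy–Schwarz and (13)–(15), the first linear term satisfies
$$\Big|\frac1{p\sqrt s}\sum_i\xi_i^1\Delta_iy_i\Big|^2\le\frac{\mathcal E}{p^2s}\sum_i\xi_i^1\omega_i^{-2}y_i^2=O_P\Big(\frac{\varepsilon^2}{\gamma ps}\Big)=O_P(\varepsilon).$$
The second is symmetric. The quadratic term has absolute value at most
$$\frac{\mathcal E}{p^2s}\Big(\sum_{i,j}\tilde u_{ij}^2\xi_i^1\xi_j^2\omega_i^{-2}\omega_j^{-2}\Big)^{1/2}=O_P\Big(\frac{\varepsilon^2}{\gamma ps}\Big)=O_P(\varepsilon).$$
These bounds are uniform in $u$, and (11) follows. ∎

### C.4 From Features to Fidelity

**Step 1: Fixed thresholds.** Let $q$ be $q_1$, $q_2$ or the identity. For any odd square-integrable $r$, conditioning on $|Z_i|$ gives
$$|\mathbb Er(Z_i)|=\big|\mathbb E[r(Z_i)\tanh(\mu_iZ_i/\sigma_i^2)]\big|\le C|\mu_i|\,(\mathbb Er(Z_i)^2)^{1/2}.\tag{16}$$
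Since $|\mu|^2=O(s)$, the map $q$ is $C$-small.

Given $\delta\in(0,1)$, choose an odd $C^2$ function $f$ with $|f|\le|q|$ and with $f,f',f''$ bounded in terms of $\delta$. Take it equal to $q$ except on short intervals around the jumps and outside a large interval. By (16), $f$ is smooth in the sense of §C.2.

We can choose these intervals so that $r=q-f$ is $\delta$-small. The mean condition follows from (16). The fourth-moment condition follows from the fifth-moment bound and the uniform convergence of the one-dimensional marginals to Gaussians with bounded densities.

Apply Lemma 9 to $q$ and $r$, and let $w$ be the product of the two weights. Decreasing a weight cannot increase the Frobenius norm of a weighted second-moment matrix. Thus
$$\mathbb E[w(g)w(g')\langle r(g),q(g')\rangle^2]=\langle\mathbb E[wrr^\top],\mathbb E[wqq^\top]\rangle\le C\delta^2s^2/\eta^2,\tag{17}$$
and the same bound holds for $\langle r(g),r(g')\rangle$. Hence replacing $q$ by $f$ changes the score divided by $s$ by an amount that vanishes in probability as first $D\to\infty$ and then $\delta\to0$. Under $Z$, (10) bounds the change by $O(\delta)$ in $L^2$.

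Lemmas 7 and 8 and the Cramér–Wold device now show that the law of
$$s^{-1}\big(\langle q_b(g),q_b(g')\rangle,\ \langle g,g'\rangle\big)$$
is at BL distance $o(1)$ from $\mathcal G_b$.

**Step 2: The per-vector threshold.** Decompose $|t|-\mathbb E|Z_i|=f_i(t)+r_i(t)$, with $f$ smooth, $r$ $\delta$-small, and both centered under $Z$. For $e=\mathbf 1/\sqrt D$,
$$\sqrt{D/s}\,(\alpha(g)-\bar\alpha)=\langle e,f(g)+r(g)\rangle/\sqrt s.$$
By Lemma 8 with $j=2$ and the Gaussian Poincaré inequality, the $f$ term has weighted second moment $O(\|\Sigma\|_{\rm op}/s)+o(1)=o(1)$. By Lemma 9, the $r$ term has weighted second moment $O(\delta^2/\eta)$. Since $\delta$ and $\eta$ are arbitrary, there is a deterministic $\kappa=o(\sqrt{s/D})$ with
$$\mathbb P(|\alpha(g)-\bar\alpha|>\kappa)\to0.$$

Let $\iota(t)=\mathbf 1[\,||t|-\bar\alpha|\le\kappa]$. We have $\kappa\to0$ and $|\mathbb E\iota(Z)|^2=O(D\kappa^2)=o(s)$. So $\iota$ is $\delta$-small for every fixed $\delta$.

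On the event $|\alpha(g)-\bar\alpha|\le\kappa$, the vector $\psi_{\alpha(g)}(g)-q_2(g)$ is bounded coordinatewise in absolute value by $\iota(g)$. After restricting the weight to this event, its weighted second-moment matrix is bounded entrywise by that of $\iota(g)$. Lemma 9 and the calculation (17) give
$$S_2=\langle q_2(g),q_2(g')\rangle+o_P(s).$$

**Step 3: Normalization and ranks.** The variable $\langle g,g'\rangle/s$ is tight, so H1(b) gives $R_D^2\cos(g,g')=\langle g,g'\rangle+o_P(s)$. This proves the distributional statement.

The means and variances of $\mathcal G_b$ are bounded by (10). The variances are also bounded below. For each of the three functions $q$, put $a_i=\operatorname{Cov}(q(Z_i),Z_i)/\sigma_i^2\gtrsim1$. The residual $q(Z_i)-a_iZ_i$ is uncorrelated with every $Z_j$. Hence $\operatorname{Cov}q(Z)\succeq\operatorname{diag}(a)\Sigma\operatorname{diag}(a)$, and
$$\operatorname{Var}\langle q(Z),q(Z')\rangle\ge\|\operatorname{Cov}q(Z)\|_F^2\gtrsim s^2.$$

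Every subsequential limit of $\mathcal G_b$ therefore has continuous marginals. A bivariate normal with correlation $P$ has Spearman correlation $\frac6\pi\arcsin(P/2)$ (Kruskal, 1958), which gives the first equality in (1). Applying it to $g=Z$ gives the second. ∎
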